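\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{mthm}{Main result}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\K}{\mathcal K}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\id}{\mathrm{id}}

\begin{document}
\title[Exact controllability of the NLS in infinite time]{Exact controllability in infinite time of the multidimensional cubic Schroedinger equation via an integrable low-dimensional source term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the defocusing cubic Schroedinger equation on $\T^d$ with a source term acting on a finite set $\K$ of Fourier modes. In finite time such a source can give approximate, but not exact, controllability in $H^s(\T^d)$. Assume that $d\ge2$, that the differences of the elements of $\K$ generate $\Z^d$ (so $d+1$ modes suffice), and that $s$ exceeds a threshold depending on $\K$. We prove that every state of $H^s(\T^d)$ is then reached exactly by a trajectory which starts from rest at $t=-\infty$ and is driven by a bounded integrable control. Moreover, when the time is free, any two states can be connected approximately by controls whose $L^1$ and $L^\infty$ norms are bounded independently of the accuracy. Both properties fail if $d=1$, or if the differences do not generate $\Z^d$.
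\end{abstract}
\maketitle

\section{Introduction}\label{intro}

Since the work of Agrachev and Sarychev on the Navier--Stokes and Euler equations \cite{AS06}, it has been known that a nonlinearity can pass the action of a control from a few Fourier modes to all the others. Sarychev \cite{Sar} studied this effect for the defocusing cubic Schroedinger equation (NLS)
\begin{equation}\label{nls}
-i\partial_tu+\Delta u=|u|^2u+V(t,x),\qquad x\in\T^d=(\mathbb R/2\pi\Z)^d,
\end{equation}
with the source term
\begin{equation}\label{source}
V(t,x)=\sum_{k\in\K}v_k(t)e^{ik\cdot x}.
\end{equation}
Here $\K\subset\Z^d$ is finite and nonempty, and $v=(v_k)_{k\in\K}$ is a complex-valued control.

He showed that $2^d$ suitable modes give approximate controllability in $H^s=H^s(\T^d)$, $s>d/2$, and controllability in finite-dimensional projections. He also showed that no finite set of modes gives exact controllability. The reason is compactness: in a fixed time, controls bounded in $L^1$ lead to a precompact set of states. For a typical target, the $L^1$ norm of the control must therefore tend to infinity as the accuracy improves.

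This argument gives no information when the time is unrestricted. We study two problems:
\begin{enumerate}
\item Can every state of $H^s$ be reached \emph{exactly} from rest by an integrable control which acts for an infinite time?
\item Can approximate controllability be achieved at a cost which \emph{does not depend on the accuracy}?
\end{enumerate}
Integrability is the essential constraint. An integrable source supplies a finite amount of mass and energy. The question is whether a finite total impulse, applied to a few modes, can set infinitely many Fourier coefficients which decay only like a power of the frequency.

For large $s$ we solve both problems. The answers are positive if and only if $d\ge2$ and the differences of the elements of $\K$ generate $\Z^d$. So in dimension two and higher the compactness obstruction of \cite{Sar} disappears on an infinite horizon. On the circle it persists, because of the higher conservation laws.

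The positive results rest on a quantitative form of the Lie extension method (Proposition~\ref{key}). Near the zero state, the modes of frequency at most $N$ can be controlled with a loss which is only polynomial in $N$, while the rest of the state is left almost unchanged.

The next Section contains the definitions and the statements. Section~\ref{outline} describes the method and related work.

\section{Cubic Schroedinger equation on $\T^d$; problem setting and main results}\label{setting}

\subsection{Controllability: definitions}

Let $s>d/2$. A \emph{trajectory} on an interval $I$ is a mild solution $u\in C(I,H^s)$ of \eqref{nls}--\eqref{source}. We use only the standard local theory: existence, uniqueness, continuous dependence and persistence of regularity. Existence on long intervals will be part of the construction. The \emph{cost} of a control is
$$\cost(v)=\|v\|_{L^1(I)}+\|v\|_{L^\infty(I)}.$$

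\subsubsection{Exact controllability in infinite time}
Let $u$ be a trajectory on $(-\infty,0]$ driven by a control $v$. We say that $u$ \emph{starts from rest at $t=-\infty$} if there are times $t_j\to-\infty$ with the following property. The trajectories $u_j$, driven by the same control $v$ and satisfying $u_j(t_j)=0$, exist on $[t_j,0]$ and converge to $u$ in $H^s$, uniformly on compact intervals.

The equation is \emph{exactly controllable in infinite time} in $H^s$ if each $\hat u\in H^s$ equals $u(0)$ for such a trajectory with $v\in L^1(-\infty,0)$. For a linear system $\dot u=Au+Bv$ with a unitary group, this means that $v\mapsto\int_{-\infty}^0e^{-tA}Bv(t)\,dt$ is onto.

\subsubsection{Approximate controllability at bounded cost}
The equation is \emph{approximately controllable at bounded cost} in $H^s$ if for all $u^0,\hat u\in H^s$ there is $R$ with the following property. For each $\delta>0$ there are $T>0$ and a control with $\|v\|_{L^1(0,T)}\le R$ which steers $u^0$ in time $T$ into the $\delta$-neighborhood of $\hat u$.

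\subsubsection{Generating sets of modes}
We call $\K$ \emph{generating} if the differences $k-l$, $k,l\in\K$, generate the group $\Z^d$. Examples are the set $\{0,1\}^d$ from \cite{Sar}, and the set formed by the origin and the $d$ coordinate vectors.

If $\K$ is generating, each $k\in\Z^d$ is an alternating sum $k_1-k_2+\dots+k_r$ of an odd number $r$ of elements of $\K$. The least such $r$ is the \emph{degree} $\deg k$. We put
$$\gamma=\frac1{\max\{\deg k:\ |k|\le3\}}\in(0,1].$$

\subsection{Main results}

\begin{mthm}[exact controllability in infinite time]\label{m1}
Let $d\ge2$ and let $\K$ be generating. There is $s_0=s_0(d,\K)$ such that the following holds for all $s\ge s_0$. For each $\hat u\in H^s$ there are a control $v\in L^1\cap L^\infty(-\infty,0)$ and a trajectory $u$ which starts from rest at $t=-\infty$ and satisfies $u(0)=\hat u$. Moreover:

i) $\cost(v)\le C\|\hat u\|_{H^s}^\gamma$ whenever $\|\hat u\|_{H^s}\le M$, with $C=C(d,\K,s,M)$;

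ii) $\|u(t)\|_{H^1}+\int_{-\infty}^t|v|=O(|t|^{-\gamma/6})$ as $t\to-\infty$;

iii) $u(t_j)\to0$ in $H^s$ along a sequence $t_j\to-\infty$.
\end{mthm}

\begin{mthm}[approximate controllability at bounded cost]\label{m2}
Let $d\ge2$, let $\K$ be generating, and let $s\ge s_0$. Let $u^0,\hat u\in H^s$ have norms at most $M$. For each $\delta>0$ there are $T>0$ and a control on $[0,T]$ such that the trajectory issued from $u^0$ satisfies $\|u(T)-\hat u\|_{H^s}<\delta$, and
$$\cost(v)\le C\left(\|u^0\|_{H^s}^\gamma+\|\hat u\|_{H^s}^\gamma\right).$$
The constant $C=C(d,\K,s,M)$ does not depend on $\delta$.
\end{mthm}

In particular, however small $R>0$ is, the states attained from rest at cost at most $R$ are dense in a ball of $H^s$.

\begin{mthm}[necessity of the assumptions on $d$ and $\K$]\label{m3}
Suppose that $d=1$ or that $\K$ is not generating. Then, for every $s>d/2$, the equation is neither exactly controllable in infinite time nor approximately controllable at bounded cost in $H^s$.
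\end{mthm}

\begin{remark}
The threshold $s_0$ produced by the proof is large and we do not compute it. We make no claim for $d/2<s<s_0$. Nor do we claim that $u(t)\to0$ in $H^s$ between the times $t_j$.
\end{remark}

\section{Outline of the approach: resonances, conjugation, filtering. Other approaches}\label{outline}

By time reversal it is enough to bring a given state to rest. We remove its Fourier modes in dyadic blocks. When the frequencies below $N$ have been removed, what remains has size about $N^{-s}$. If the next block can be removed with a loss $N^q$, where $q$ does not depend on $s$, then the costs are summable for large $s$. The task is to obtain this polynomial loss.

Over long times, small solutions are governed by the resonant interactions, which couple the four vertices of a rectangle in $\Z^d$. If we can move three vertices, we can move the fourth. This is our Lie extension, and $O(\log N)$ nested extensions reach the frequency $N$. However, each extension calls the previous ones several times, and each call makes an error. Making all these errors negligible costs a power of $N$ at every level, and about $\exp(C\log^2N)$ in total. That is too much for any Sobolev space. Two devices let us work with a \emph{fixed} precision at all but the last few levels.

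The first is conjugation. By keeping one low mode at a comparatively large amplitude we realize the flow of a quadratic vector field, and we can run this flow in both directions. We build from it approximate translations $W$ \emph{together with their exact inverses}. They enter the next level only through expressions $W^{-1}\Phi W$, where $\Phi$ is close to the identity. Such an expression is close to the identity even if $W$ is inaccurate. So the distortion of the rest of the state does not accumulate.

The second is filtering, which corrects the direction of the translation. Two resonant interactions with low modes act as the projection onto a hyperplane of the lattice. Using such projections, we arrange the step which doubles the frequency so that the error of its output is quadratic in the errors of its inputs.

Several ingredients come from earlier work. Lemma~\ref{fast} is a standard saturation argument, in the spirit of \cite{JK,AS06,Sar,GHM}. Lemma~\ref{kick} uses a graded approximation (see \cite{He}) and solid controllability as in \cite{Sar}. The removal of the obstructing term by a phase rotation also follows \cite{Sar}. The use of rectangles to carry energy to high frequencies goes back to \cite{CKSTT}; see also \cite{CF}. The idea that exact inverses make errors cancel in a recursion is familiar from the Solovay--Kitaev algorithm \cite{DN}.

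We end with some references to other settings.
\begin{itemize}
\item Finite-dimensional additive forcing has recently been used for approximate controllability on compact manifolds \cite{BDP} and for mixing of the randomly forced NLS \cite{CXZ}. We know of no earlier bound on the cost for \eqref{nls}--\eqref{source} which is uniform in the accuracy for all targets in a Sobolev space.
\item Exact controllability is known for internal controls with infinite-dimensional range; see for instance \cite{DGL}.
\item For bilinear controls the compactness obstruction is due to \cite{BMS}. In one dimension it has been circumvented by means of control potentials whose Fourier coefficients decay like a power \cite{BL,Ne}. Exact controllability in infinite time was proved for a bilinear Schroedinger equation in \cite{NN}. These results use a linearized system which is coupled to every mode. The linearization of \eqref{nls}--\eqref{source} at rest moves only the modes of $\K$.
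\item For the unforced equation on $\T^2$, finite energy cascades were constructed in \cite{CKSTT} and infinite ones recently in \cite{Ch}. There the initial states are specially constructed, whereas here the states are prescribed.
\end{itemize}

\section{Preliminaries on norms, end-point maps and low modes}\label{prel}

\subsection{Fourier variables}
Write $u=\sum_ka_k(t)e^{i(k\cdot x+|k|^2t)}$, and let $e_k$, $k\in\Z^d$, be the standard basis sequences. Put
$$R_t(a,b,c)=\sum_{k,l,m}a_k\bar b_lc_m\,e^{-2it(k-l)\cdot(m-l)}\,e_{k-l+m}.$$
The equation becomes
\begin{equation}\label{ode}
\dot a=f_t(a)+w(t),\qquad f_t(a)=iR_t(a,a,a),
\end{equation}
where $w=\sum_{k\in\K}iv_ke^{-i|k|^2t}e_k$ has the same cost as $v$. The field $f_t$ is $2\pi$-periodic in $t$. Its mean is $f(a)=iR(a,a,a)$, where
$$R(a,b,c)=\sum_{(k-l)\cdot(m-l)=0}a_k\bar b_lc_m\,e_{k-l+m}.$$

\subsection{Norms}
We need estimates whose constants do not depend on $s$. For an integer $N\ge2$ put
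$$\omega(k)=\Bigl(1+\frac{|k|}{2sN}\Bigr)^s,\qquad\omega'(k)=\min\{\omega(k),2^s\},$$
$$\|a\|=\|a\|_N=\|\omega'a\|_{\ell^1}+\|\omega a\|_{\ell^2}.$$
This norm is equivalent to the $H^s$ norm. It is a nondecreasing function of the moduli $|a_k|$, and $|a_k|\le\|a\|$. Also $\|e_k\|\le2\exp(|k|/2N)$, so that
\begin{equation}\label{ek}
\|e_k\|\le6\quad\text{for }|k|\le2N.
\end{equation}
Both weights are even and submultiplicative, and $\omega(k+l)\le\omega(k)\omega'(l)$ when $|l|\le|k|$. Young's inequality gives
$$\|\omega(a*b)\|_{\ell^2}\le\|\omega a\|_{\ell^2}\|\omega'b\|_{\ell^1}+\|\omega'a\|_{\ell^1}\|\omega b\|_{\ell^2}.$$
Hence $\|a*b\|\le\|a\|\,\|b\|$, and
\begin{equation}\label{tri}
\|R_t(a,b,c)\|,\ \|R(a,b,c)\|\le\|a\|\,\|b\|\,\|c\|.
\end{equation}

Let $X$ be the space of sequences with this norm, regarded as a \emph{real} Banach space. Let $X_{\mathbb C}$ be its complexification, in which a pair $(x,y)$ has norm $\sup_\theta\|x\cos\theta-y\sin\theta\|$. We denote by $B_r$ the open ball of radius $r$ about $0$ in $X_{\mathbb C}$.

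Real-linear operators on $X$, such as the \emph{rotations} $a\mapsto e^{i\varphi}a$, extend to $X_{\mathbb C}$ with the same norm. The real polynomials $f_t$ and $f$ extend with absolute bounds, by \eqref{tri}. We keep the same notation for the extensions. Solutions of \eqref{ode} depend holomorphically on the initial state in $X_{\mathbb C}$, and all maps below send points of $X$ to $X$. The complexification serves only to give Cauchy's estimate: a holomorphic map bounded by $\kappa$ on $B_r$ has Lipschitz constant at most $\kappa/(r-r')$ on $B_{r'}$, $r'<r$.

\medskip
\noindent\emph{Convention.} In Lemmas~\ref{free} and~\ref{kick} and throughout Section~\ref{ext}, all constants, including those in $O(\cdot)$, depend only on $d$ and $\K$. They do not depend on $s$ or $N$.

\subsection{Control maps}
Let $E_{T,w}$ send the initial state $a(0)$ of \eqref{ode} to $a(T)$. A \emph{control map} is a map
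$$F=e^{i\varphi}E_{T,w},\qquad T\in\{2\pi,4\pi,\dots\},\quad\varphi\in\mathbb R.$$
Its \emph{duration} is $T$ and its \emph{cost} is $\cost(w)$. The field $f_t$ is periodic, and
$$E_{T,w}(e^{i\varphi}a)=e^{i\varphi}E_{T,e^{-i\varphi}w}(a).$$
So a composition of control maps and rotations is again a control map. Its control is the concatenation of the given controls, each multiplied by a constant phase which depends only on the preceding factors. Durations add, and costs are subadditive.

\begin{lem}[free motion]\label{free}
There is $c>0$ such that, if $T\in\{2\pi,4\pi,\dots\}$ and $T\sigma^2\le c$, then
$$E_{T,0}(a)=a+Tf(a)+O(T^2\sigma^5),\qquad a\in B_\sigma.$$
\end{lem}

\begin{proof}
The solution stays in $B_{2\sigma}$ and $a(t)-a=O(T\sigma^3)$. Therefore $f_t(a(t))=f_t(a)+O(T\sigma^5)$. Integrate over $[0,T]$.
\end{proof}

\subsection{Moving finitely many modes}
In the next two lemmas $\K$ is generating. They are proved in the Appendix. The first gives no quantitative information.

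\begin{lem}[fast translations]\label{fast}
Let $S\subset\Z^d$ be finite, let $t_0\in\mathbb R$, and let $M,\delta>0$. There are $\tau\in(0,\delta]$ and controls $w(\cdot,y)$ on $[t_0,t_0+\tau]$, parameterized by $y\in\mathbb C^S$ with $\|y\|\le M$, such that:

i) the family is bounded in $L^\infty$ and continuous in $y$ in the $L^1$ metric;

ii) if $a(t_0)\in X$ and $\|a(t_0)\|\le M$, then the solution of \eqref{ode} exists on $[t_0,t_0+\tau]$ and $\|a(t_0+\tau)-a(t_0)-y\|\le\delta$.
\end{lem}

\begin{lem}[small translations]\label{kick}
There are $\sigma_0,C>0$ with the following property. For $k\in\Z^d$ with $|k|\le3$, for $0<\sigma\le\sigma_0$, and for $\eta\in\mathbb C$ with $|\eta|\le\sigma$, there is a control map $F$ of duration $2\pi$ and cost at most $C\sigma^\gamma$ such that
$$\|F(a)-a-\eta e_k\|\le C\sigma^{1+\gamma},\qquad a\in B_\sigma.$$
\end{lem}

\subsection{Energy inequality}

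\begin{lem}\label{energy}
Let $d\ge1$ and let $\K$ be any finite set. If a trajectory satisfies $u(t_0)=0$, and $\int_{t_0}^t|v|\le R$, then $\|u(t)\|_{H^1}\le C(d,\K,R)\int_{t_0}^t|v|$.
\end{lem}

\begin{proof}
The trajectory is smooth in $x$. The quantity
$$G=\int\Bigl(|u|^2+|\nabla u|^2+\tfrac12|u|^4\Bigr)dx$$
is conserved when $V=0$. Moving the derivatives onto $V$, we get
$$|\dot G|\le C|v|\left(\|u\|_{L^2}+\|u\|_{L^3}^3\right)\le C|v|\,(G^{1/2}+G).$$
Apply Gronwall's inequality to $G^{1/2}$.
\end{proof}

\section{Extension of control at polynomial cost}\label{ext}

In this Section $d\ge2$ and $\K$ is generating. We prove the following statement.

\begin{proposition}[translations at polynomial cost]\label{key}
There is $q=q(d,\K)\ge1$ such that the following holds for all $s>d/2$, $N\ge2$ and $0<\rho\le N^{-q}$. Let $\xi\in X$ be supported in $\{|k|\le N\}$, with $\|\xi\|_N\le\rho$. Then there is a control map $F$, of cost at most $N^q\rho^\gamma$ and duration at most $N^q\rho^{-2}$, such that
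$$\|F(a)-a-\xi\|_N\le\rho N^{-d-2},\qquad a\in B_{4\rho}.$$
\end{proposition}

\subsection{Realizable maps}
Put $p=7/\gamma$.

\begin{definition}\label{real}
Let $L\ge1$. A holomorphic map $W:B_r\to X_{\mathbb C}$ is \emph{$L$-realizable} if the following holds whenever $0<\delta\le1$ and $0<\rho\le(\delta/L)^p$. There is a control map $F$, of cost at most $(L/\delta)^p\rho^\gamma$ and duration at most $(L/\delta)^p\rho^{-2}$, such that
$$\|\rho^{-1}F(\rho a)-W(a)\|\le\delta,\qquad a\in B_r.$$
\end{definition}

We call $\rho$ the amplitude and $\delta$ the accuracy. The property is preserved if $L$ is increased, or if $W$ is conjugated by a rotation. We need two more rules.

\smallskip
\emph{Composition.} Let $W_1,\dots,W_n$, $n\le20$, be $L$-realizable on $B_{50}$, with Lipschitz constants at most $2$ on $B_{49}$. Suppose that each partial composition $W_j\circ\dots\circ W_1$ maps $B_1$ into $B_{48}$. Then $W_n\circ\dots\circ W_1$ is $CL$-realizable on $B_1$. To see this, realize each factor at the same amplitude with accuracy $2^{-21}\delta$.

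\smallskip
\emph{Rescaling.} Let $G$ be $L$-realizable on $B_1$, and let $0<\mu\le1/50$. Then $a\mapsto\mu^{-1}G(\mu a)$ is $L\mu^{-2}$-realizable on $B_{50}$. To see this, realize $G$ at amplitude $\rho/\mu$ with accuracy $\mu\delta$.

\subsection{A reversible quadratic flow}
For $z\in\Z^d$ define the symmetric complex-bilinear map
$$T_z(\xi,\zeta)=R(\xi,e_z,\zeta)=\sum_{(k-z)\cdot(m-z)=0}\xi_k\zeta_m\,e_{k+m-z}.$$
For $c\in\mathbb C$ define the quadratic vector field
\begin{equation}\label{Q}
Q_z^c(a)=Df(a)[ce_z]=2ic\,R(a,a,e_z)+i\bar c\,T_z(a,a).
\end{equation}
It is real-linear in $c$. If $\Phi_z^c$ is its time-one flow, then $\Phi_z^{-c}$ is the inverse of $\Phi_z^c$. Fix $c_0\in(0,1]$ so small that, for $|z|\le3$ and $|c|\le c_0$, the flow moves the points of $B_{51}$ by at most $1$ during the time interval $[-1,1]$.

\begin{lem}\label{gen}
There is $L_0$ such that, for $|z|\le3$ and $|c|\le c_0$, the translations $a\mapsto a\pm e_z$ and the map $\Phi_z^c$ are $L_0$-realizable on $B_{50}$.
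\end{lem}

\begin{proof}
For the translations apply Lemma~\ref{kick} with $\sigma=50\rho$.

To realize $\Phi_z^c$, take a large integer $A$ and $\rho\le A^{-p}$. We measure states in units of $\rho$. We have $R(a,e_z,e_z)=a$ and $R(e_z,a,e_z)=\bar a_ze_z$. Thus, for $|\beta|\le1$,
\begin{equation}\label{expand}
f(a+A\beta e_z)=f(a)+AQ_z^\beta(a)+iA^2\left(2|\beta|^2a+\beta^2\bar a_ze_z\right)+iA^3|\beta|^2\beta e_z.
\end{equation}
Starting from $a\in B_{53}$, perform three operations:
\begin{enumerate}
\item translate by $A\beta e_z$;
\item move freely during the least $T\in2\pi\Z$ with $T\rho^2\ge A^{-5}$;
\item translate by $-(A+iA^{-2}|\beta|^2)\beta e_z$.
\end{enumerate}
We use Lemmas~\ref{free} and~\ref{kick} with $\sigma=70\rho A$. In units of $\rho$, each translation has error $O(A^{1+\gamma}\rho^\gamma)=O(A^{-5})$. Since $T\rho^2=A^{-5}+O(\rho^2)$, the free motion is $b\mapsto b+A^{-5}f(b)+O(A^{-5})$. By \eqref{expand}, the three operations together give
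$$a\mapsto a+A^{-4}Q_z^\beta(a)+iA^{-3}\left(2|\beta|^2a+\beta^2\bar a_ze_z\right)+O(A^{-5}).$$

Do this with $\beta=c/(1+i)$, and then with $i\beta$. The terms containing $\bar a_z$ cancel. The term $4iA^{-3}|\beta|^2a$ is removed by the rotation through the angle $-4A^{-3}|\beta|^2$. The result is a control map which acts on $B_{52}$ as
$$a\mapsto a+A^{-4}Q_z^c(a)+O(A^{-5}).$$
Up to the error $O(A^{-5})$, this is a step of length $A^{-4}$ of Euler's scheme for $Q_z^c$. Its $A^4$-th iterate is within $O(A^{-1})$ of $\Phi_z^c$ on $B_{50}$. The cost is $O(A^5\rho^\gamma)$ and the duration is $O(A^4\rho^{-2})$. Take $A=\lceil C/\delta\rceil$ with $C$ large, and then take $L_0$ large.
\end{proof}

\subsection{Extension by conjugation}

\begin{definition}\label{shift}
A \emph{shift} with \emph{vector} $\xi\in X$, \emph{distortion} $\kappa$ and \emph{complexity} $L$ is a pair of $L$-realizable maps $W^+,W^-$ on $B_{50}$ such that
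$$\|W^\pm(a)-a\mp\xi\|\le\kappa,\qquad a\in B_{50},$$
and $W^\mp(W^\pm(a))=a$ whenever $a$ and $W^\pm(a)$ lie in $B_{50}$.
\end{definition}

Distortion and complexity are upper bounds, and we always take $L\ge L_0$. Conjugation by a rotation replaces $\xi$ by $e^{i\varphi}\xi$ and preserves $\kappa$ and $L$. By Lemma~\ref{gen}, each $e_z$ with $|z|\le3$ is the vector of a shift with distortion $0$ and complexity $L_0$.

In the next lemma the distortion of the new shift does not depend on the distortion of the old ones.

\begin{lem}[extension lemma]\label{conj}
Let two shifts have vectors $\xi,\zeta$ of norm at most $7$, distortion $\kappa\le1$ and complexity $L$. Let $|z|\le3$, let $\lambda\in\mathbb C$ with $|\lambda|\le2$, and let $0<\eps\le1$. Then there is a shift with distortion $\eps$, complexity $CL\eps^{-2}$, and vector
$$\lambda T_z(\xi,\zeta)+O(\kappa+\eps).$$
\end{lem}

\begin{proof}
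By \eqref{Q}, $Q_z^c(\eta)+Q_z^{-c}(i\eta)=2i\bar c\,T_z(\eta,\eta)$. Take $c=i\bar\lambda/8$, and let $(c_j,\eta_j)$, $j=1,\dots,4$, be the pairs
$$(c,\ \xi+\zeta),\quad(-c,\ i\xi+i\zeta),\quad(-c,\ \xi-\zeta),\quad(c,\ i\xi-i\zeta).$$
Then
\begin{equation}\label{polar}
\sum_{j=1}^4Q_z^{c_j}(\eta_j)=8i\bar c\,T_z(\xi,\zeta)=\lambda T_z(\xi,\zeta).
\end{equation}

For each $j$, rotate the two given shifts so that their vectors add up to $\eta_j$. Let $U_j^+$ be the composition of their maps $W^+$, and let $U_j^-$ be the composition of their maps $W^-$ in the opposite order. Each factor moves points by at most $8$. So on $B_{20}$ we have
$$U_j^\mp\circ U_j^\pm=\id,\qquad U_j^\pm(a)=a\pm\eta_j+O(\kappa),\qquad DU_j^\pm=I+O(\kappa),$$
the last relation by Cauchy's estimate.

Let $\mu=\eps/C_1$, where $C_1$ is a large constant to be chosen. On $B_2$ put
$$Z_j^\pm=U_j^-\circ\Phi_z^{\pm\mu c_j}\circ U_j^+.$$
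With $x=U_j^+(a)\in B_{18}$ we have $a=U_j^-(x)$ \emph{exactly}. Therefore
\begin{equation}\label{Z}
\begin{split}
Z_j^\pm(a)-a&=U_j^-\bigl(x\pm\mu Q_z^{c_j}(x)+O(\mu^2)\bigr)-U_j^-(x)\\
&=\pm\mu Q_z^{c_j}(a+\eta_j)+O(\mu\kappa+\mu^2).
\end{split}
\end{equation}
The constants here do not depend on $C_1$. For large $C_1$ each $Z_j^\pm$ moves points by at most $1/8$, and $Z_j^+$, $Z_j^-$ are mutually inverse. Hence the maps
$$G^+=Z_4^+\circ Z_3^+\circ Z_2^+\circ Z_1^+,\qquad G^-=Z_1^-\circ Z_2^-\circ Z_3^-\circ Z_4^-$$
are defined on $B_1$, and $G^\mp\circ G^\pm=\id$ on $B_{1/2}$. Each is a composition of $20$ $L$-realizable maps, whose Lipschitz constants on $B_{49}$ are at most $2$ by Cauchy's estimate. So $G^\pm$ are $CL$-realizable on $B_1$.

Write $G^\pm=\id+\mu g^\pm$. By \eqref{Z}, the maps $g^\pm$ are bounded on $B_1$ by a constant. By \eqref{polar} and \eqref{Z},
$$\eta:=g^+(0)=\lambda T_z(\xi,\zeta)+O(\kappa+\mu).$$
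The identity $G^-(G^+(0))=0$ gives $g^-(\mu\eta)=-\eta$. By Cauchy's estimate the maps $g^\pm$ have bounded Lipschitz constants on $B_{1/2}$. So for $a\in B_{50}$
$$W^\pm(a):=\mu^{-1}G^\pm(\mu a)=a+g^\pm(\mu a)=a\pm\eta+O(\mu).$$
If $C_1$ is large, this pair is a shift with vector $\eta$ and distortion $\eps$. The rescaling rule gives its complexity.
\end{proof}

\subsection{Doubling the frequency and filtering the error}
Let $z\ne z'$. The map $\xi\mapsto T_z(\xi,e_{z'})$ keeps the modes lying on the hyperplane
$$\mathcal H=\{k:\ (k-z)\cdot(z'-z)=0\},$$
displaces them by $z'-z$, and annihilates the other modes. Hence the projection $\Pi_{\mathcal H}$ onto the modes of $\mathcal H$ is
\begin{equation}\label{filter}
\Pi_{\mathcal H}\xi=T_{z'}\bigl(T_z(\xi,e_{z'}),e_z\bigr).
\end{equation}

We say that a mode $k$ is \emph{$(\theta,L)$-available} if there is a shift with distortion $\theta^2$ and complexity $L$ whose vector $\xi$ satisfies $\|\xi-e_k\|\le\theta$. A mode is \emph{axial} if it lies on a coordinate axis.

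\begin{lem}[doubling lemma]\label{double}
There is $\theta_0\in(0,1/4)$ with the following property. Let $0<\theta\le\theta_0$, and let $n\ge1$ be an integer. Suppose that all axial modes of length at most $\min\{n,N\}$ are $(\theta,L)$-available. Then all axial modes of length at most $\min\{2n,N\}$ are $(\theta^{3/2},\theta^{-14d}L)$-available.
\end{lem}

\begin{proof}
Modes of length at most $1$ are covered by Lemma~\ref{gen}. After renumbering the coordinates, consider the mode $(x,0)$ with $2\le|x|\le\min\{2n,N\}$. We display only the first two coordinates; the others vanish. This is where $d\ge2$ is used.

Write $x=2y+\nu$ with $\nu\in\{0,1\}$, and put
$$z=(\nu,0),\qquad k=(y+\nu,0),\qquad l^\pm=(0,\pm y).$$
The modes $k$ and $l^\pm$ are nonzero and $(\theta,L)$-available. The point $k+l^\pm$ has length at most $N$. It lies on the line $D^\pm$ through $z$ with direction $(1,\pm1)$.

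Fix a sign, and write $l$, $D$ for $l^\pm$, $D^\pm$. Let $\xi$ and $\zeta$ be the vectors of the shifts for $k$ and $l$. Decompose
$$\xi=\xi_ke_k+\xi',\qquad\zeta=\zeta_le_l+\zeta',$$
so that $|\xi_k-1|$, $|\zeta_l-1|$, $\|\xi'\|$ and $\|\zeta'\|$ are at most $\theta$.

The sequence $T_0(\xi',e_l)$ is supported on points $m+l$ with $m\cdot l=0$ and $m\ne k$. These points have the same second coordinate as $k+l$ and differ from it, so none of them lies on $D$. Similarly, $T_0(e_k,\zeta')$ is supported on points other than $k+l$ with the same first coordinate as $k+l$, and none of these lies on $D$. With $\lambda=1/(\xi_k\zeta_l)$ we obtain
\begin{equation}\label{square}
\Pi_D\bigl(\lambda T_0(\xi,\zeta)\bigr)=e_{k+l}+\lambda\Pi_DT_0(\xi',\zeta')=e_{k+l}+O(\theta^2).
\end{equation}

The line $D$ is the intersection of $d-1$ hyperplanes through $z$. Their normals are $(1,\mp1)$ and the remaining $d-2$ coordinate vectors. By \eqref{filter}, the left-hand side of \eqref{square} is obtained by $2d-1$ successive operations of the kind treated in Lemma~\ref{conj}, and all the auxiliary modes $z'$ satisfy $|z'|\le3$.

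Apply that lemma to each operation with $\eps=\theta^3$. Each application adds an error $O(\theta^2)$ to the vector. Each intermediate vector is within $O(\theta)$ of some $e_m$ with $|m|\le N+2\le2N$. By \eqref{ek} its norm is at most $7$ if $\theta_0$ is small. We obtain two shifts, with vectors $e_{k+l^\pm}+O(\theta^2)$.

Finally, $(y,y)\perp(y,-y)$ implies that
$$T_z(e_{k+l^+},e_{k+l^-})=e_{(x,0)}.$$
One more application of Lemma~\ref{conj} gives a shift with vector $e_{(x,0)}+O(\theta^2)$, distortion $\theta^3$ and complexity $(C\theta^{-6})^{2d}L$. The claim follows if $\theta_0$ is small.
\end{proof}

\subsection{Proof of Proposition~\ref{key}}
Start with the axial modes of length at most $1$, and apply Lemma~\ref{double} $\lceil\log_2N\rceil$ times, always with $\theta=\theta_0$. This shows that all axial modes of length at most $N$ are $(\theta_0,N^C)$-available.

Next apply the lemma with $n=N$, successively for $\theta_j=\theta_0^{(3/2)^j}$, $j=0,1,\dots$. After $J$ applications the precision is $\theta_J$, and the complexity has been multiplied by
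$$\prod_{j<J}\theta_j^{-14d}\le\theta_J^{-28d}.$$
Given $\theta\le\theta_0$, stop at the first $J$ with $\theta_J\le\theta$. Then $\theta_J\ge\theta^{3/2}$. So all axial modes of length at most $N$ are $(\theta,(N/\theta)^C)$-available.

Any $k$ with $|k|\le N$ is a sum of $d$ mutually orthogonal axial modes, and $T_0(e_m,e_l)=e_{m+l}$ when $m\cdot l=0$. Apply Lemma~\ref{conj} another $d-1$ times, with $\eps=\theta^2$. For small $\theta$ we obtain a $(N/\theta)^C$-realizable map $W_k$ with
$$W_k(a)=a+e_k+O(\theta),\qquad a\in B_{50}.$$
Conjugation by a rotation replaces $e_k$ by $e^{i\varphi}e_k$.

Each coefficient of $\xi/\rho$ has modulus at most $1$, so it is a sum of two numbers of modulus $1$. Thus $\xi/\rho$ is a sum of at most $2(2N+1)^d$ vectors $e^{i\varphi}e_k$. If the two terms for each $k$ are consecutive, all partial sums have norm at most $7$.

Realize the corresponding maps at amplitude $\rho$ with accuracy $\theta$, and compose them. In units of $\rho$, each factor is within $O(\theta)$ of an exact translation on $B_{50}$. So the errors add, and on $B_4$ the total error is $O(N^d\theta)$. Take $\theta=cN^{-2d-2}$ with $c$ small. Then the total error is at most $N^{-d-2}$, and all intermediate points stay in $B_{12}$. The number of factors, their complexities and $1/\theta$ are bounded by fixed powers of $N$. Definition~\ref{real} now gives the Proposition. $\Box$

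\section{Controllability proofs (Main results 1 and 2)}\label{proofs}

Put $s_0=d+2q/\gamma$ and fix $s\ge s_0$. From now on constants may depend on $s$.

\subsection{Steering to rest}

\begin{proposition}\label{null}
Let $\|u^0\|_{H^s}\le M$. There are a control $v$ on $[0,\infty)$ and times $t_j\to\infty$ such that:

a) $\cost(v)\le C(M)\|u^0\|_{H^s}^\gamma$ and $\int_t^\infty|v|=O(t^{-\gamma/6})$;

b) the trajectory issued from $u^0$ is global, and $u(t_j)\to0$ in $H^s$;

c) for all large $J$ there is a state $u_J^0$ which $v$ steers exactly to $0$ at time $t_J$, and $u_J^0\to u^0$ in $H^s$.
\end{proposition}

\begin{proof}
If $u^0=0$, take $v=0$. Otherwise let $N_j=2^j$, let $P_j$ be the projection onto the modes $|k|\le N_j$, and put $|a|_j=N_j^s\|a\|_{N_j}$. The definition of the weights gives
\begin{equation}\label{mono}
|a|_j\le|a|_{j+1}\le2^s|a|_j,\qquad\|a\|_{H^s}\le C|a|_j.
\end{equation}
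The Cauchy--Schwarz inequality gives
\begin{equation}\label{tail}
|(I-P_{j-1})a|_j\le CN_j^{d/2}\|a\|_{H^s}.
\end{equation}

\emph{Step 1: the iteration.} Fix $M_1\ge1$, and let $j_0\ge2$ be large in terms of $s$ and $M_1$. Suppose for the moment that the initial state $a^{j_0}$ satisfies, for some $\eps\in(0,1]$,
\begin{equation}\label{start}
\|a^{j_0}\|_{H^s}\le M_1\eps,\qquad|a^{j_0}|_{j_0}\le\eps N_{j_0}^d.
\end{equation}
We construct states $a^j$, $j\ge j_0$, with $|a^j|_j\le\eps N_j^d$. Given $a^j$, apply Proposition~\ref{key} with
$$N=N_j,\qquad\rho=\eps N_j^{d-s}\le N_j^{-q},\qquad\xi=-P_ja^j.$$
It gives a control map $F_j(a)=a-P_ja^j+g_j(a)$ with
\begin{equation}\label{gj}
|g_j(a)|_j\le\eps N_j^{-2}\quad\text{for }|a|_j<4\eps N_j^d.
\end{equation}
Put $r^j=g_j(a^j)$ and $a^{j+1}=F_j(a^j)$. By induction,
\begin{equation}\label{aj}
a^{j+1}=(I-P_j)y^j+r^j,\qquad y^j=a^{j_0}+\sum_{j_0\le l<j}r^l.
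\end{equation}
By \eqref{mono} and \eqref{gj}, $\|y^j\|_{H^s}\le(M_1+C)\eps$. Then \eqref{tail} gives
$$|a^{j+1}|_{j+1}\le C(M_1+C)\eps N_{j+1}^{d/2}+2^s\eps\le\eps N_{j+1}^d,$$
because $j_0$ is large. So the construction continues. The sequence $y^j$ converges in $H^s$. Hence $(I-P_j)y^j\to0$, and $a^j\to0$ in $H^s$.

The maps $F_j$ define a single control on $[0,\infty)$. Let $t_J$ be the sum of the durations of $F_{j_0},\dots,F_{J-1}$. Then $t_J\to\infty$, and the end-point map at time $t_J$ is $F_{J-1}\circ\dots\circ F_{j_0}$ followed by a rotation. This gives b).

Since $q\le\gamma(s-d)/2$, the cost of $F_j$ is at most $\eps^\gamma N_j^{-\gamma(s-d)/2}$, and its duration is at most $\eps^{-2}N_j^{3(s-d)}$. So the total cost is at most $C\eps^\gamma$. For $t\in[t_j,t_{j+1}]$ we have
$$t\le C\eps^{-2}N_j^{3(s-d)},\qquad\int_t^\infty|v|\le CN_j^{-\gamma(s-d)/2}.$$
This gives the rate in a).

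\emph{Step 2: nearby states which reach zero exactly.} Put
$$\eps_J=\max_{j_0\le j<J}N_j^{-d}|a^J|_j.$$
By \eqref{mono}, \eqref{tail}, \eqref{gj} and \eqref{aj},
$$\eps_J\le C\|(I-P_{J-1})y^{J-1}\|_{H^s}+\eps N_{J-1}^{-2}\longrightarrow0.$$
Take $J$ with $4\eps_J\le\eps$, and put $h^J=-a^J$. For $j=J-1,\dots,j_0$ we find $h^j\in X$ with $F_j(a^j+h^j)=a^{j+1}+h^{j+1}$, that is,
\begin{equation}\label{hj}
h^j=h^{j+1}-g_j(a^j+h^j)+g_j(a^j).
\end{equation}

Assume that $|h^{j+1}|_j\le2\eps_JN_j^d$, which is true for $j=J-1$. By \eqref{gj} and Cauchy's estimate, $g_j$ has Lipschitz constant at most $N_j^{-d-2}$ on the ball $|a|_j<3\eps N_j^d$. So the right-hand side of \eqref{hj} is a contraction of the ball $|h^j|_j\le4\eps_JN_j^d$ of $X$ into itself. Its fixed point satisfies
$$|h^j-h^{j+1}|_j\le4\eps_JN_j^{-2}.$$
For $j_0\le n\le j$, the monotonicity in \eqref{mono} now gives
$$|h^j|_n\le|a^J|_n+4\eps_J\sum_{l\ge j}N_l^{-2}\le2\eps_JN_n^d.$$
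This continues the induction. At its end $|h^{j_0}|_{j_0}\le2\eps_JN_{j_0}^d$, which tends to $0$ as $J\to\infty$. The state $a^{j_0}+h^{j_0}$ is steered to $0$ at time $t_J$. This gives c).

\emph{Step 3: reduction to \eqref{start}.} Let $u^0$ be small. Take $M_1=1$, $a^{j_0}=u^0$ and $\eps=C\|u^0\|_{H^s}$, with $C$ so large that \eqref{start} holds. This is possible when $\|u^0\|_{H^s}\le1/C$, and the cost is then $O(\|u^0\|_{H^s}^\gamma)$.

For the remaining $u^0$ with $\|u^0\|_{H^s}\le M$, it is enough to bound the cost in terms of $M$. Take $\eps=1$ and $M_1=M+1$. By \eqref{tail} we can enlarge $j_0$, in terms of $M$, so that $|(I-P_{j_0})u^0|_{j_0}\le N_{j_0}^d/2$. Lemma~\ref{fast} with $y=-P_{j_0}u^0$ steers $u^0$ so close to $(I-P_{j_0})u^0$ that \eqref{start} holds. The cost is bounded uniformly for $\|u^0\|_{H^s}\le M$.

We then reset the time origin. This changes only the phases of the coefficients $a_k$, so it preserves \eqref{start}. Steps 1 and 2 apply from this moment on. Property c) carries back over the initial interval by continuous dependence for the backward Cauchy problem.
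\end{proof}

\subsection{Exact controllability in infinite time}
If $u$ solves \eqref{nls}--\eqref{source} with the control $v(t)$, then $\bar u(-t,-x)$ solves it with the control $\bar v(-t)$ and the same set $\K$. Apply Proposition~\ref{null} to $u^0(x)=\overline{\hat u(-x)}$ and reverse the time in this way. We get a trajectory on $(-\infty,0]$ with $u(0)=\hat u$.

By c) and continuous dependence, it starts from rest at $t=-\infty$. Statements i) and iii) of Main result~\ref{m1} follow from a) and b). Apply Lemma~\ref{energy} to the approximating trajectories $u_j$ and pass to the limit. This gives $\|u(t)\|_{H^1}\le C\int_{-\infty}^t|v|$, and ii) follows from a). $\Box$

\subsection{Approximate controllability at bounded cost}
Take the control given by Main result~\ref{m1} for $\hat u$. For large $j$, its restriction to $[t_j,0]$ steers $0$ to within $\delta/2$ of $\hat u$. By continuous dependence, the same restriction steers a neighborhood of $0$ in $H^s$ to within $\delta$ of $\hat u$. The control of Proposition~\ref{null} brings $u^0$ into this neighborhood in finite time. The concatenation of the two controls has the cost stated in Main result~\ref{m2}. $\Box$

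\begin{corollary}[unbounded trajectories issued from rest]
Let $d\ge2$ and let $\K$ be generating. For each $R>0$ there is a control on $[0,\infty)$, of cost at most $R$, such that the trajectory with $u(0)=0$ is global and smooth in $x$, and
$$\limsup_{t\to\infty}\|u(t)\|_{H^\sigma}=\infty\quad\text{for all }\sigma>s_0.$$
\end{corollary}

\begin{proof}
Choose $\hat u_n\in H^{s_0}\setminus H^{s_0+1/n}$ with $\sum_n\|\hat u_n\|_{H^{s_0}}^\gamma$ sufficiently small. By lower semicontinuity, the $H^{s_0+1/n}$ norm exceeds $n$ on a neighborhood of $\hat u_n$ in $H^{s_0}$. We may take its radius smaller than $\|\hat u_n\|_{H^{s_0}}$. Visit these neighborhoods in turn, using Main result~\ref{m2} with $s=s_0$. By its proof, each step can be taken to last at least one unit of time.
\end{proof}

\section{Lack of controllability proof (Main result 3)}\label{neg}

Either controllability property implies that every $\hat u\in H^s$ is a limit in $H^s$ of states attained from rest by a sequence of controls bounded in $L^1$. We show that this is false.

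Suppose that the differences of $\K$ generate a proper subgroup $\Gamma$, and let $k_0\in\K$. The coset $k_0+\Gamma$ contains $\K$ and is invariant under $(k,l,m)\mapsto k-l+m$. Every trajectory issued from rest has its spectrum in this coset, and so does every limit of attained states.

Now let $d=1$. We use the classical conservation laws of the unforced equation on the circle (see \cite{GK,Mo}). For each integer $m\ge2$ there is a conserved functional
$$\mathcal E_m(u)=\int_{\T}\left(|\partial_x^mu|^2+\mathcal P_m(u)\right)dx.$$
Here $\mathcal P_m$ is a polynomial in $u$, $\bar u$ and their derivatives of order at most $m-1$, and each of its monomials contains at most $2m-2$ derivatives in total.

In particular, at most two factors of a monomial have order $m-1$. The other factors are bounded in $L^\infty$ by $C\|u\|_{H^{m-1}}$. So $\int\mathcal P_m(u)\,dx$ and its differential are bounded on bounded subsets of $H^{m-1}$.

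Let $u(0)=0$ and $\|v\|_{L^1}\le R$. The trajectory is smooth in $x$. By Lemma~\ref{energy}, its $H^1$ norm is bounded by a constant depending only on $\K$ and $R$. Suppose that such a bound holds in $H^{m-1}$. Along the forced trajectory,
$$\frac d{dt}\mathcal E_m(u)=D\mathcal E_m(u)[iV].$$
Moving the derivatives in the quadratic part onto $V$, we get
$$\Bigl|\frac d{dt}\mathcal E_m(u)\Bigr|\le C(m,\K,R)\,|v(t)|.$$
Hence $\mathcal E_m(u(t))$ is bounded independently of $t$, and so is $\|u(t)\|_{H^m}$.

By induction, the states attained from rest in any time with $\|v\|_{L^1}\le R$ form a bounded subset of every $H^m$. All their limits are smooth, whereas $H^s$ contains functions which are not. $\Box$

\section{Appendix: some proofs}

\subsection{Proof of Lemma~\ref{fast}}
Call a finite set $S$ \emph{fast} if the conclusion holds for all $t_0$, $M$, $\delta$. The set $\K$ is fast: take $w=y/\tau$ with $\tau$ small. Subsets of fast sets are fast, and so are finite unions, by concatenation.

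Each $n$ with $\deg n\ge3$ can be written as
\begin{equation}\label{parent}
n=k-l+m,\qquad\deg k=\deg n-2,\quad l,m\in\K.
\end{equation}
By induction on the degree, it is enough to show that $\{n\}$ is fast when $S=\{k,l,m\}$ is fast.

Let $\xi$ range over a bounded subset of $\mathbb C^S$, and let $A$ be large. Translate approximately by $A\xi$, move freely during the time $A^{-3}$, and translate approximately by $-A\xi$. During the free motion, $b=a-A\xi$ satisfies
$$\dot b=A^3f_t(\xi)+O(A^2)$$
as long as it is bounded. So it stays bounded. If all this takes place near the time $t_0$, the increment of $b$ is close to $f_{t_0}(\xi)$.

Choose $A$ first, and then the accuracy and duration of the two translations. We obtain an approximate translation by $f_{t_0}(\xi)$, with any accuracy and in arbitrarily short time. It is uniform on bounded sets of initial states, and its control is bounded and continuous in $\xi$. Since $f_t(\xi)$ is continuous in $t$, finitely many such motions can be concatenated near $t_0$.

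On $\mathbb C^S$, the map $f_{t_0}$ is a polynomial in the coordinates of $\xi$ and their conjugates. The complex span of its values contains each of its coefficients. The coefficient of $\xi_k\bar\xi_l\xi_m$ is a nonzero multiple of $e_n$. Moreover $f_{t_0}(\lambda\xi)=|\lambda|^2\lambda f_{t_0}(\xi)$. So there are finitely many $\xi^{(j)}\in\mathbb C^S$ such that
$$ye_n=\sum_jf_{t_0}\bigl(y|y|^{-2/3}\xi^{(j)}\bigr),\qquad y\in\mathbb C.$$
The arguments are continuous in $y$, including at $y=0$. Hence $\{n\}$ is fast. $\Box$

\subsection{Proof of Lemma~\ref{kick}}
Let $r_0=\deg k$ and $S=\{n:\ \deg n\le r_0\}$. This set is finite. Let $w$ range over a bounded subset of $L^\infty(0,2\pi)$. For small $\eps$, the solution of \eqref{ode} with the control $\eps w$ and zero initial state is given by the Picard series
\begin{equation}\label{picard}
a(t)=\sum_{r\ \mathrm{odd}}\eps^ra^{(r)}(t),\qquad\|a^{(r)}(t)\|\le C^r,\quad0\le t\le2\pi.
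\end{equation}
By \eqref{tri} and the bound on $\|e_n\|$, the constant does not depend on $s$ or $N$. We have $\deg(n_1-n_2+n_3)\le\sum_j\deg n_j$. So $a^{(r)}$ is supported on modes of degree at most $r$.

The leading coefficients $b_n=a_n^{(\deg n)}$, $n\in S$, therefore solve the finite-dimensional system
\begin{equation}\label{graded}
\dot b_n=w_n+i\sum b_{n_1}\bar b_{n_2}b_{n_3}\,e^{-2it(n_1-n_2)\cdot(n_3-n_2)},\qquad b(0)=0.
\end{equation}
The sum is over $n_1-n_2+n_3=n$ with $\sum_j\deg n_j=\deg n$, and $w_n=0$ for $n\notin\K$.

The right-hand side of \eqref{graded} has the same homogeneity as $f_t$, and it retains the monomials corresponding to \eqref{parent}. So the proof of Lemma~\ref{fast} applies to it without change. Use that lemma on a short interval just before $t=2\pi$, and put $w=0$ elsewhere. We get a bounded, $L^1$-continuous family $w(\cdot,y)$, parameterized by the Euclidean ball $|y-e_k|\le1$ in $\mathbb C^S$, with $|b(2\pi)-y|\le1/2$.

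Apply the controls $\eps w(\cdot,y)$ to \eqref{ode}. By \eqref{picard}, for small $\eps$ the continuous map
$$y\mapsto\bigl(\eps^{-\deg n}a_n(2\pi)\bigr)_{n\in S}$$
differs from the identity by less than $1$. By Brouwer's theorem it takes the value $e_k$ at some $y$. The modes outside $S$ contribute $O(\eps^{r_0+2})$ to \eqref{picard}. So for this $y$
$$E_{2\pi,\eps w}(0)=\eps^{r_0}e_k+O(\eps^{r_0+2}).$$

Take $\eps=|\eta|^{1/r_0}\le\sigma^\gamma$, and multiply the control by $\eta/|\eta|$; if $\eta=0$, take the zero control. The resulting map $F$ has cost $O(\sigma^\gamma)$, and $F(0)=\eta e_k+O(\sigma^{1+2\gamma})$.

The trajectories issued from $B_\sigma$ have size $O(\sigma^\gamma)$. On a ball of this size $f_t$ has Lipschitz constant $O(\sigma^{2\gamma})$. Gronwall's inequality gives
$$F(a)-F(0)-a=O(\sigma^{1+2\gamma}),\qquad a\in B_\sigma,$$
and the Lemma follows. $\Box$

\begin{thebibliography}{99}

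\bibitem{AS06} A.~Agrachev, A.~Sarychev, \emph{Controllability of 2D Euler and Navier--Stokes equations by degenerate forcing}, Comm. Math. Phys. 265 (2006), 673--697.

\bibitem{BMS} J.~M.~Ball, J.~E.~Marsden, M.~Slemrod, \emph{Controllability for distributed bilinear systems}, SIAM J. Control Optim. 20 (1982), 575--597.

\bibitem{BL} K.~Beauchard, C.~Laurent, \emph{Local controllability of 1D linear and nonlinear Schr\"odinger equations with bilinear control}, J. Math. Pures Appl. 94 (2010), 520--554.

\bibitem{BDP} R.~Buffe, A.~Duca, H.~Parada, \emph{Saturation on compact manifolds via Stone--Weierstrass type theorem, and forced nonlinear PDEs}, arXiv:2610.29914.

\bibitem{CF} R.~Carles, E.~Faou, \emph{Energy cascades for NLS on the torus}, Discrete Contin. Dyn. Syst. 32 (2012), 2063--2077.

\bibitem{Ch} X.~Chen, \emph{Infinite cascades for the defocusing cubic nonlinear Schr\"odinger equation on the square torus}, arXiv:2611.24906.

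\bibitem{CXZ} Y.~Chen, S.~Xiang, Z.~Zhang, \emph{Exponential mixing for nonlinear Schr\"odinger equations perturbed by bounded degenerate noise}, arXiv:2604.05911.

\bibitem{CKSTT} J.~Colliander, M.~Keel, G.~Staffilani, H.~Takaoka, T.~Tao, \emph{Transfer of energy to high frequencies in the cubic defocusing nonlinear Schr\"odinger equation}, Invent. Math. 181 (2010), 39--113.

\bibitem{DN} C.~M.~Dawson, M.~A.~Nielsen, \emph{The Solovay--Kitaev algorithm}, Quantum Inf. Comput. 6 (2006), 81--95.

\bibitem{DGL} B.~Dehman, P.~G\'erard, G.~Lebeau, \emph{Stabilization and control for the nonlinear Schr\"odinger equation on a compact surface}, Math. Z. 254 (2006), 729--749.

\bibitem{GHM} N.~Glatt-Holtz, D.~Herzog, J.~Mattingly, \emph{Scaling and saturation in infinite-dimensional control problems with applications to stochastic partial differential equations}, Ann. PDE 4 (2018), no.~2.

\bibitem{GK} B.~Gr\'ebert, T.~Kappeler, \emph{The Defocusing NLS Equation and Its Normal Form}, European Mathematical Society, Z\"urich, 2014.

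\bibitem{He} H.~Hermes, \emph{Nilpotent and high-order approximations of vector field systems}, SIAM Rev. 33 (1991), 238--264.

\bibitem{JK} V.~Jurdjevic, I.~Kupka, \emph{Polynomial control systems}, Math. Ann. 272 (1985), 361--368.

\bibitem{Mo} J.-C.~Molnar, \emph{New estimates of the nonlinear Fourier transform for the defocusing NLS equation}, Int. Math. Res. Not. (2015), no.~17, 8309--8352.

\bibitem{Ne} V.~Nersesyan, \emph{Small-time global exact controllability of nonlinear Schr\"odinger equations on the circle with bilinear controls}, arXiv:2611.29575.

\bibitem{NN} V.~Nersesyan, H.~Nersisyan, \emph{Global exact controllability in infinite time of Schr\"odinger equation}, J. Math. Pures Appl. 97 (2012), 295--317.

\bibitem{Sar} A.~Sarychev, \emph{Controllability of the cubic Schroedinger equation via a low-dimensional source term}, Math. Control Relat. Fields 2 (2012), 247--270.

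\end{thebibliography}
\end{document}
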